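# Estimation of average covariances when persistent volatility anticipates the shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structural change is often modelled by multiplying shocks by a persistent random scaling, with no restriction on the dependence between the two. We ask what this freedom costs when the target is the average variance over a sample of size $T$. Let the shocks be i.i.d. Gaussian, and let the variance process be bounded away from zero and infinity, Hölder-1/2 in mean square, and able to anticipate the shocks over a horizon of $m$ periods. The worst-case mean absolute error of the sample variance is asymptotic to $c\log m/\sqrt T$ as $m\to\infty$, with explicit $c$. The minimax error is asymptotic to $c\log(m/\sqrt T)/\sqrt T$ as $m/\sqrt T\to\infty$. Root-$T$ estimation is possible if and only if $m=O(\sqrt T)$, and under unrestricted dependence the sample variance is inefficient by a factor of exactly two. The same rates hold for i.i.d. shocks of unknown distribution under moment conditions. For large covariance matrices, anticipation can make the standard thresholding estimator inconsistent. We give a valid threshold and, for diagonal scaling and i.i.d. shocks, a correlation estimator that retains the standard rate.

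## 1 Introduction

Work on structural change in large datasets has concentrated on estimating a covariance matrix at a given date. Dendramis, Giraitis and Kapetanios (2017), henceforth DGK, do so in the model $\boldsymbol y_t=\boldsymbol H_t\boldsymbol x_t$, where $\boldsymbol x_t$ is mixing and the random matrix $\boldsymbol H_t$ has increments of the size of those of a rescaled random walk. Unusually, $\boldsymbol H_t$ need be neither independent of the shocks nor adapted to them. It may depend on future shocks, as in models with news or foresight, and the local estimator of DGK tolerates this.

This paper asks whether the same is true of the covariance averaged over the whole sample. For adapted volatility, the sample (realized) variance estimates the average variance at rate $\sqrt T$; see Barndorff-Nielsen and Shephard (2002) and Jacod and Protter (2012). Yoshida (2021) obtains this rate for variations with anticipating weights whose Malliavin derivatives are uniformly bounded. Under the assumptions of DGK, their Lemma 5 with a bandwidth of order $T$ does not even give consistency.

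We find the exact worst-case error of the sample variance and the exact minimax error, for Gaussian shocks, as functions of the horizon of anticipation. Anticipation over fewer than $\sqrt T$ periods biases the sample variance, but the bias can be removed. Anticipation over longer horizons causes an error that no estimator removes. We then treat unknown shock distributions and large matrices.

That a logarithm can appear is not new. The exponent 1/2 is the borderline of the integral of Young (1936); see Lyons (1991) for the failure of integration between dependent Brownian paths, and Goldman and Trevisan (2023) for the same borderline in random matching. For i.i.d. data, Kloeckner (2020) gives a uniform bound of order $\log T/\sqrt T$ at the critical smoothness. To our knowledge, the exact constants, the lower bound for all estimators and the transition at $m=\sqrt T$ are new.

## 2 Estimation under anticipating scaling

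We begin with one series, $y_t=h_tx_t$, $1\le t\le T$, and write $v_t=h_t^2$, $h_t>0$. Fix $0<v_*<v^*$ and $L>0$. For $1\le m\le T$, let $\mathcal P_m$ be the class of joint laws of $(x_t,v_t)_{t\le T}$ under which the $x_t$ are i.i.d. $N(0,1)$,
$$v_*\le v_t\le v^*,\qquad E(v_t-v_s)^2\le L^2|t-s|/T,\tag{1}$$
and, for every $t$,
$$x_t\text{ is independent of }\{x_s:s<t\}\cup\{v_s:s\le t-m\}.\tag{2}$$
The case $m=1$ covers exogenous and adapted scaling. For $m=T$, condition (2) leaves the dependence between $v$ and $x$ unrestricted, as in DGK.

The target is $V=T^{-1}\sum_tv_t$. Set
$$\mathcal R_m(\hat V)=\sup_{\mathcal P_m}E|\hat V-V|,\qquad \mathcal R_m^*=\inf_{\hat V}\mathcal R_m(\hat V),\qquad c_L=\sqrt2L/\pi,$$
where the infimum is over all functions of $y_1,\dots,y_T$. Throughout, $T$ is large, $m$ may depend on $T$, and $\log^+=\max(\log,0)$. Constants $c,C$ depend only on the fixed parameters of the model.

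**The sample variance.** Let $S=T^{-1}\sum_ty_t^2$.

**Theorem 1** *For all $m$, $\sqrt T\,\mathcal R_m(S)\le c_L\log m+C$. If $m\to\infty$, then $\sqrt T\,\mathcal R_m(S)\sim c_L\log m$.*

**Optimal estimation.** Put
$$K=\lceil\log^4T\rceil,\qquad B=K\lfloor\sqrt T/K\rfloor,\qquad w=\lfloor T/B\rfloor.$$
Cut the first $Bw$ observations into $B$ blocks of length $w\sim\sqrt T$, and collect consecutive blocks into $K$ equal groups. Let $A_j$ and $Y_j$ be the means of $y_t^2$ and $\log y_t^2$ over block $j$. Let $\tilde A_j$ be the mean of $y_t^2$ over the group containing block $j$. Define
$$\hat V=B^{-1}\sum_{j=1}^B(A_j+\tilde A_j\ell_j),\qquad \ell_j=Y_j-\log A_j-\mu_w,\tag{3}$$
where $\mu_w=E\log\chi_1^2-E\log(\chi_w^2/w)$.

The statistic $\ell_j$ is a centred version of that of Bartlett (1937). Covariation of $v_t$ and $x_t^2$ within a block shifts $A_j$ but not $Y_j$, so $\ell_j$ measures it. Blocks of length about $\sqrt T$ are familiar from the estimation of nonlinear volatility functionals (Jacod and Rosenbaum, 2013). Our tuning is chosen for the asymptotic argument, not for moderate samples.

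**Theorem 2** *(i) Uniformly in $1\le m\le T$,*
$$\mathcal R_m^*\asymp\mathcal R_m(\hat V)\asymp\frac{1+\log^+(m/\sqrt T)}{\sqrt T}.\tag{4}$$
*(ii) If $m/\sqrt T\to\infty$, then*
$$\sqrt T\,\mathcal R_m^*\sim\sqrt T\,\mathcal R_m(\hat V)\sim c_L\log(m/\sqrt T).$$

The estimator (3) does not use $m$, $L$, $v_*$ or $v^*$. For $m=T$ the theorems give
$$\mathcal R_T(S)\sim\frac{\sqrt2L}{\pi}\frac{\log T}{\sqrt T},\qquad \mathcal R_T^*\sim\frac12\,\mathcal R_T(S).$$
In the processes that yield the lower bounds, $(T/|t-s|)^{1/2}(v_t-v_s)$ has uniformly exponential tails. The lower bounds therefore hold inside the smoothness class $L_{1/2}(1)$ of DGK, recalled in (5) below.

**Unknown distribution of the shocks.** Replace normality in $\mathcal P_m$ by the assumption that the $x_t$ are i.i.d. with $Ex_t^2=1$ and $E|x_t|^{4+\delta}+E|x_t|^{-\delta}\le C_0$. Here $0<\delta<1$, and $C_0$ is large enough to admit $N(0,1)$.

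**Theorem 3** *Over this larger class the minimax risk has the order given in (4). It is attained by an estimator that uses only $\delta$ and $v^*$.*

We do not determine the exact constant in this case.

**Thresholding of large matrices.** Now let $\boldsymbol y_t=\boldsymbol H_t\boldsymbol x_t$ be $p$-variate, with $E\boldsymbol x_t=0$ and $2\le p\le T^a$ for a fixed $a$. Put
$$\hat{\boldsymbol\Sigma}=T^{-1}\sum_t\boldsymbol y_t\boldsymbol y_t',\qquad\bar{\boldsymbol\Sigma}=T^{-1}\sum_t\boldsymbol H_t\operatorname{var}(\boldsymbol x_t)\boldsymbol H_t'.$$
The operator $T_\lambda$ sets entries of modulus at most $\lambda$ to zero, and $\|\cdot\|$ is the spectral norm.

As in DGK, $\mathcal M$ denotes sequences whose $\alpha$-mixing coefficients decay geometrically. The class $\mathcal E(\gamma)$ consists of variables with tails bounded by $c_0\exp(-c_1z^\gamma)$, uniformly in all indices, and $\mathcal E(\infty)$ means uniformly bounded. We write $(\boldsymbol H_t)\in L_{1/2}(\alpha)$ if every entry satisfies
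$$|h_t-h_s|\le\{|t-s|/\min(t,s)\}^{1/2}\zeta_{ts},\qquad(h_t),(\zeta_{ts})\in\mathcal E(\alpha).\tag{5}$$

**Theorem 4** *(i) Let $(\boldsymbol x_t)\in\mathcal M\cap\mathcal E(\gamma)$, $\gamma>0$, and $(\boldsymbol H_t)\in L_{1/2}(\alpha)$, $0<\alpha\le\infty$, with arbitrary dependence between them. Suppose that each row of $\boldsymbol H_t$ has a bounded number of entries that are not identically zero in $t$, and that each row of $\bar{\boldsymbol\Sigma}$ has at most $n_p$ non-zero entries. Then, for large enough $\kappa$,*
$$\|T_\lambda(\hat{\boldsymbol\Sigma})-\bar{\boldsymbol\Sigma}\|=O_p(n_p\lambda),\qquad\lambda=\kappa(\log T)^{1+2/\alpha}/\sqrt T.$$

*(ii) Let $m\to\infty$ and let $\boldsymbol x_t$ be i.i.d. $N(0,\boldsymbol I_p)$. There is a diagonal $\boldsymbol H_t$ with $1/2\le h_{it}\le3/2$ and $|h_{it}-h_{is}|\le(|t-s|/T)^{1/2}$, satisfying (2) with $\boldsymbol H_s$ in place of $v_s$, such that with probability tending to one*
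$$\|T_\lambda(\hat{\boldsymbol\Sigma})-\bar{\boldsymbol\Sigma}\|\ge c\sqrt{p/T}\,\log m\quad\text{for all }\lambda\le c\log m/\sqrt T.$$

Take $m=T$ in (ii). The threshold in (i) then has the smallest possible order when $\alpha=\infty$; we make no such claim for finite $\alpha$. If also $p\ge T$, the threshold $\kappa\sqrt{\log p/T}$ of Bickel and Levina (2008) gives a diverging error for every fixed $\kappa$, although $\bar{\boldsymbol\Sigma}$ is diagonal.

Applying Theorem 2 to one coordinate shows more. In the setting of (i), with $\alpha=1$ and $n_p=1$, every estimator of $\bar{\boldsymbol\Sigma}$ has worst-case expected error at least $c\log T/\sqrt T$.

Correlations can be protected against anticipation of any horizon. For an integer $r$, let $s_{it}^\pm=\max_{1\le k\le r}|y_{i,t\pm k}|$ and
$$\hat\Gamma_{ij}=\frac1{T-2r}\sum_{t=r+1}^{T-r}\frac{y_{it}y_{jt}}{s_{it}^-s_{jt}^+},\qquad\hat R_{ij}=\frac{\hat\Gamma_{ij}+\hat\Gamma_{ji}}{2(\hat\Gamma_{ii}\hat\Gamma_{jj})^{1/2}}.$$

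**Theorem 5** *Let $(\boldsymbol x_t)\in\mathcal E(\gamma)$ be i.i.d. with unit variances, and suppose that $P(|x_{it}|\le z)\le Cz^\delta$ for all $z>0$ and some $\delta>0$. Let its correlation matrix $\boldsymbol R$ have at most $n_p$ non-zero entries per row. Let $\boldsymbol H_t$ be positive diagonal, arbitrarily dependent on the shocks, with $|\log(h_{it}/h_{is})|\le C(|t-s|/T)^{1/2}$. If $p\to\infty$, $r>(4a+2)/\delta$ is fixed and $\kappa$ is large enough, then*
$$\|T_\lambda(\hat{\boldsymbol R})-\boldsymbol R\|=O_p(n_p\lambda),\qquad\lambda=\kappa\sqrt{\log p/T}.$$

## 3 Inequalities for sums with random scaling

### 3.1 A bound with the exact constant

**Lemma 1** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with mean zero and variance $\sigma^2$. Suppose that $|u_t|\le u^*$, that $E(u_t-u_s)^2\le L^2|t-s|/n$, and that $(\xi_t,u_t)$ satisfies (2) for some $1\le m\le n$. Then, with an absolute constant $C$,*
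$$E\Big|\sum_{t=1}^nu_t\xi_t\Big|\le\sigma\sqrt n\Big\{\frac L\pi\log m+C(u^*+L)\Big\}.$$

**Proof.** Set $u_t=u_1$ for $t<1$ and $u_t=u_n$ for $t>n$. Then $\sum_{t\in\mathbb Z}E(u_t-u_{t-k})^2\le L^2k$ for $k\ge1$. Define
$$f(\omega)=E\Big|\sum_t(u_t-u_{t-1})e^{-i\omega t}\Big|^2.$$
Parseval's identity and $\sin(\omega/2)\le\omega/2$ give
$$\frac4\pi\int_0^\pi f(\omega)\frac{\sin^2(k\omega/2)}{\omega^2}\,d\omega\le L^2k.\tag{6}$$
Taking $k=\lfloor\pi/r\rfloor$ yields $\int_0^rf\le CL^2r$ for $0<r\le\pi$. By the Cauchy–Schwarz inequality and dyadic summation, for $b=1$ and $b=1/2$,
$$\int_0^rf^b\le CL^{2b}r,\qquad\int_r^\pi f^b\omega^{-2}\,d\omega\le CL^{2b}/r.\tag{7}$$

Divide (6) by $k^2$ and sum over $k\le m$. Since $\sum_{k\ge1}k^{-2}\sin^2(k\omega/2)=\pi\omega/4-\omega^2/8$, and the terms with $k>m$ sum to at most $1/m$,
$$\int_{1/m}^\pi f(\omega)\Big\{\frac1\omega-\frac1{2\pi}-\frac4{\pi m\omega^2}\Big\}d\omega\le L^2(1+\log m).$$
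By (7), $\int_{1/m}^\pi f\omega^{-1}\le L^2(\log m+C)$. The Cauchy–Schwarz inequality then gives
$$\int_{1/m}^\pi f^{1/2}\omega^{-1}\,d\omega\le L(\log m+C).\tag{8}$$

Let $\tilde u_t=m^{-1}\sum_{k=m}^{2m-1}u_{t-k}$. By (2), the terms with $t-k\ge1$ contribute a martingale to $\sum_{t=1}^n\tilde u_t\xi_t$. The others contribute $u_1\sum_tc_t\xi_t$ with deterministic $c_t\in[0,1]$. Hence $E|\sum_t\tilde u_t\xi_t|\le2u^*\sigma\sqrt n$.

The sequence $u-\tilde u$ has finite support. Its Fourier transform is that of $(u_t-u_{t-1})$ multiplied by
$$G(\omega)=\Big(1-m^{-1}\sum_{k=m}^{2m-1}e^{-ik\omega}\Big)\Big/(1-e^{-i\omega}).$$
We have $|G|\le\pi m$ on $(0,1/m]$, and $|G|\le\omega^{-1}+1+C/(m\omega^2)$ on $(1/m,\pi]$. Also $E|\sum_t\xi_te^{-i\omega t}|^2=\sigma^2n$. Parseval's identity, followed by the Cauchy–Schwarz inequality at each frequency, gives
$$E\Big|\sum_{t=1}^n(u_t-\tilde u_t)\xi_t\Big|\le\frac{\sigma\sqrt n}\pi\int_0^\pi f^{1/2}|G|\,d\omega.$$
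Now apply (7) and (8). □

We also use Lemma 1 after blocking. Take $n$ consecutive blocks of length $l$, with $nl\le T$. By Jensen's inequality, the block means of $v_t$ satisfy the increment condition with the same $L$. Together with any fixed centred function of the shocks in each block, they satisfy (2) with horizon
$$m'=\min(n,\lceil m/l\rceil+1).\tag{9}$$

### 3.2 A uniform bound for mixing variables

Let $\mathcal I_k$ be the partition of $\{1,\dots,n\}$ into consecutive intervals of length $2^k$, the last possibly shorter. For $I\in\mathcal I_k$, let $t_I$ be its first point, let $I^*\in\mathcal I_{k+1}$ contain it, and put $\xi(I)=\sum_{t\in I}\xi_t$. Then $|t_I-t_{I^*}|\le2^k$, and telescoping gives the usual chaining identity
$$\sum_{t=1}^n(u_t-u_1)\xi_t=\sum_{k:\,2^k<n}\ \sum_{I\in\mathcal I_k}(u_{t_I}-u_{t_{I^*}})\,\xi(I).\tag{10}$$

Lemma 2 of DGK states that, for zero mean $(\xi_t)\in\mathcal M\cap\mathcal E(\gamma)$, $N\ge2$ and $z>0$,
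$$P\Big(\Big|\sum_{t=1}^N\xi_t\Big|\ge z\sqrt N\Big)\le c_0e^{-c_1z^2}+c_0\exp\Big\{-c_2\Big(\frac{z\sqrt N}{\log^2N}\Big)^{\gamma/(\gamma+1)}\Big\}.\tag{11}$$
The constants depend only on the mixing and tail bounds.

**Lemma 2** *Let $(\xi_t)\in\mathcal M\cap\mathcal E(\gamma)$ have zero mean, and let $A>0$. There is $C$ such that, for $n\geq2$ and with probability at least $1-Cn^{-A}$,*
$$\Big|\sum_{t=1}^nu_t\xi_t\Big|\le C\sqrt n\log n$$
*simultaneously for all sequences with $|u_t|\le1$ and $|u_t-u_s|\le(|t-s|/n)^{1/2}$.*

**Proof.** Put $W_I=2^{-k/2}|\xi(I)|$, and let $\bar W_k$ be the mean of the $N_k\le2n/2^k$ variables $W_I$, $I\in\mathcal I_k$. By (10),
$$\Big|\sum_tu_t\xi_t\Big|\le\Big|\sum_t\xi_t\Big|+2\sqrt n\sum_k\bar W_k.$$
By (11), the $W_I$ belong to $\mathcal E(\gamma/(\gamma+1))$ uniformly. For each $k$, they obey the same mixing bound as $(\xi_t)$.

Apply (11) to $W_I-EW_I$ with $z=N_k^{1/2}$. For a large enough constant $q$, this gives $P(\bar W_k>C)\le Cn^{-A-1}$ whenever $N_k\ge\log^qn$.

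There remain $O(\log\log n)$ levels, at which $2^k\ge n/\log^qn$. At these levels (11) gives $P(W_I>C\sqrt{\log n})\le Cn^{-A-1}$, and the same bound holds for $n^{-1/2}|\sum_t\xi_t|$. A union bound yields $\sum_k\bar W_k\le C\log n+C\sqrt{\log n}\log\log n$ with the stated probability. □

## Proofs of Theorems 1–5

In the proofs of Theorems 1 and 2, $\xi_t=x_t^2-1$, so that $E\xi_t^2=2$, and $v_0=(v_*+v^*)/2$.

For the lower bounds, put $n_0=\min(m,\lfloor T/\log^3T\rfloor)$ and cut $\{1,\dots,T\}$ into consecutive segments with lengths in $[n_0/3,n_0]$. The constructions are independent across segments, so (2) holds automatically. On a segment of length $n$ we relabel time as $1,\dots,n$ and use $\phi_j$ and $a_j$ from Lemma 3 in the Appendix. All $o(1)$ terms are uniform over segments.

**Proof of Theorem 1.** Since $S-V=T^{-1}\sum_tv_t\xi_t$, the upper bound follows from Lemma 1.

For the lower bound, define on each segment
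$$g_t=\frac L{\sqrt2}\sum_{j<n}a_j\phi_j(t)\langle\phi_j,\xi\rangle=:\sum_sk_{ts}\xi_s,\qquad v_t=F(v_0+g_t),$$
where $F$ is the projection onto $[v_*,v^*]$. By Lemma 3, (1) holds and $Eg_t^2\le L^2n/T\to0$. The normalised increments have exponential tails by Bernstein's inequality.

The variable $g_t'=g_t-k_{tt}\xi_t$ is independent of $\xi_t$, so
$$Ev_t\xi_t=E\big[\xi_t\{F(v_0+g_t)-F(v_0+g_t')\}\big].$$
As $k_{tt}\ge0$, the integrand is non-negative. It equals $k_{tt}\xi_t^2$ on an event of probability $1-o(1)$. Thus $Ev_t\xi_t\ge2k_{tt}(1-o(1))$. Moreover,
$$\sum_tk_{tt}=\frac L{\sqrt2}\sum_{j<n}a_j\ge\frac{Ln\log n}{\sqrt2\,\pi\sqrt T}.$$
Summing over segments and using $\log n_0\sim\log m$ gives $\sqrt T\,E(S-V)\ge(1-o(1))c_L\log m$. □

**Proof of Theorem 2.** *Upper bound.* Dropping the last $T-Bw<\sqrt T$ dates changes $V$ by $O(T^{-1/2})$. We may therefore take $V=B^{-1}\sum_j\bar v_j$, where a bar denotes the mean over block $j$. Put
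$$c_j=w^{-1}\sum_{t\in\text{block }j}(v_t-\bar v_j)\xi_t,\qquad N_j=\overline{(\log x^2)}_j-\log(1+\bar\xi_j)-\mu_w.$$
The $N_j$ are i.i.d. with mean zero, variance at most $C/w$ and bounded fourth moment. We have $A_j=\bar v_j(1+\bar\xi_j)+c_j$, and hence
$$\ell_j=N_j+\big\{\overline{(\log v)}_j-\log\bar v_j\big\}-\log\Big\{1+\frac{c_j}{\bar v_j(1+\bar\xi_j)}\Big\}.\tag{12}$$
The argument of the last logarithm lies in $[v_*/v^*,v^*/v_*]$. In particular $|\ell_j|\le|N_j|+C$, and $E\hat V^2\le C$.

Let $\Omega$ be the event that $|\xi(I)|\le C_1|I|^{1/2}\log T$ for every interval $I\subset[1,T]$. For large $C_1$, Bernstein's inequality gives $P(\Omega^c)\le T^{-2}$. So $\Omega^c$ contributes $O(1/T)$ to the risk.

Write $\|X\|_\Omega=(EX^21_\Omega)^{1/2}$, and apply (10) within block $j$. By (1), each level contributes at most $C\log T/\sqrt T$ to $\|c_j\|_\Omega$. So does the replacement of the first value of $v_t$ in the block by $\bar v_j$. Therefore
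$$\|c_j\|_\Omega\le CT^{-1/2}\log^2T.\tag{13}$$
Let $\tilde v_j$ be the mean of $v_t$ over the group containing block $j$. Since $\tilde A_j-\tilde v_j$ is an average of terms $\bar v_i\bar\xi_i+c_i$,
$$\|\tilde A_j-\tilde v_j\|_\Omega\le CT^{-1/4},\qquad\|\bar v_j-\tilde v_j\|_\Omega\le LK^{-1/2}.\tag{14}$$

On $\Omega$ we have $|\bar\xi_j|\le1/2$ and $\tilde A_j\le2v^*$. Taylor expansion of (12) gives $\ell_j=N_j-c_j/\bar v_j+R_j$, where
$$|R_j|\le C\Big\{w^{-1}\sum_{t\in\text{block }j}(v_t-\bar v_j)^2+c_j^2+|c_j\bar\xi_j|\Big\}.$$
By (1) and (13), $E|R_j|1_\Omega\le CT^{-1/2}$. Substituting in (3),
$$\hat V-V=\frac1B\sum_j\bar v_j\bar\xi_j+\frac1B\sum_j\tilde v_jN_j+\frac1B\sum_j\Big\{c_j\frac{\bar v_j-\tilde A_j}{\bar v_j}+(\tilde A_j-\tilde v_j)N_j+\tilde A_jR_j\Big\}.\tag{15}$$

Apply Lemma 1 and (9) to the first sum, with $n=B$ and $\sigma^2=2/w$. Its expected modulus is at most $T^{-1/2}\{c_L\log^+(m/\sqrt T)+C\}$.

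The weights $\tilde v_j$ and $\tilde A_j$ are constant on groups, and the group means of $N_j$ have variance at most $CK/T$. Lemma 1 with $n=K$ therefore bounds the second sum by $CT^{-1/2}\{1+\log^+(mK/T)\}$.

By (13), (14) and the Cauchy–Schwarz inequality, the three parts of the last sum contribute, on $\Omega$, at most
$$CT^{-1/2}(K^{-1/2}+T^{-1/4})\log^2T,\qquad CT^{-1/4}(K/T)^{1/2},\qquad CT^{-1/2}.$$
Each is $O(T^{-1/2})$. Consequently,
$$\sqrt T\,\mathcal R_m(\hat V)\le c_L\log^+(m/\sqrt T)+C+C\log^+(mK/T).$$
The last term vanishes unless $m>T/K$, in which case it is $O(\log\log T)=o(\log(m/\sqrt T))$. This proves both upper bounds.

*Lower bound.* Let $m/\sqrt T\to\infty$. We construct two members of $\mathcal P_m$ that generate identical observations. Fix $0<L'<L$ and a small $\epsilon>0$. On a segment of length $n$, take $J=\lfloor\epsilon n/\sqrt T\rfloor$. Then $J\to\infty$, $\log J\sim\log(m/\sqrt T)$ and $J^2/n\to0$.

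Let $\eta^\pm$, $Z$ and $\rho$ be as in Lemma 4. Put $z_j=\langle Z,\phi_j\rangle$ and
$$D=\tfrac12(\eta^+-\eta^-)=\sqrt2Z+\rho,\qquad g=L'\sum_{j\le J}a_jz_j\phi_j.$$
Since $|\phi_j(t)|\le\sqrt{2/n}$,
$$E\max_t|g_t|\le C\sqrt{n/T}\log T,\qquad E\max_t|D_t|\le\sqrt{2J/n}\,E\|D\|\le C\sqrt{n/T}.$$
With $\tau=(\log T)^{-1/4}$, the event
$$\mathcal A=\{\|\rho\|\le1,\ \max_t|g_t|\le\tau,\ \max_t|D_t|\le\tau\}$$
thus has probability $1-o(1)$.

Outside $\mathcal A$, replace $\eta^-$ by $\eta^+$, and replace $g$ and $D$ by zero. The event $\mathcal A$ is invariant under the symmetry in Lemma 4. Hence $\eta^-$ keeps its law, and $g$ and $D$ remain symmetrically distributed. With independent random signs $\varepsilon_t$, set
$$x_t^\pm=\varepsilon_te^{\eta_t^\pm/2},\qquad v_t^\pm=(v_0+g_t)e^{\mp D_t}.$$
Each of $x^+$ and $x^-$ is i.i.d. $N(0,1)$. Because $\eta^+-D=\eta^-+D$, the two models give the same $y_t$ for every $t$.

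We check (1). The bounds on $v_t^\pm$ hold because $\tau\to0$. For all $s,t$,
$$|v_t^\pm-v_s^\pm|\le e^\tau|g_t-g_s|+C|D_t-D_s|.$$
Within a segment, Lemma 3 gives
$$d_{ts}^2:=\sum_{j\le J}\{\phi_j(t)-\phi_j(s)\}^2\le a_J^{-2}|t-s|/T\le\pi^2\epsilon^2|t-s|/T.$$
Also $|D_t-D_s|\le\sqrt2|Z_t-Z_s|+d_{ts}$, where $Z_t-Z_s\sim N(0,d_{ts}^2)$. Applying Lemma 3 to $g$ and to $D$, we obtain for all $s,t$
$$E(v_t^\pm-v_s^\pm)^2\le(e^\tau L'+C\epsilon)^2|t-s|/T.$$
This is (1) when $\epsilon$ is small enough. The same inequalities show that the normalised increments have Gaussian tails.

By symmetry $E\sinh D_t=0$, so on each segment
$$E\sum_t(v_t^--v_t^+)=2E\sum_tg_t\sinh D_t\ge2E\langle g,D\rangle-2\tau^2E\|D\|^2.$$
Here $E\|D\|^2\le CJ$. Since $Ez_j^21_{\mathcal A^c}\le\{3P(\mathcal A^c)\}^{1/2}$ and $\|\rho\|\le1$ on $\mathcal A$,
$$E\langle g,D\rangle\ge(1-o(1))\sqrt2L'\sum_{j\le J}a_j-L'\Big(\sum_{j\le J}a_j^2\Big)^{1/2}.$$
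Now $\sum_{j\le J}a_j\ge n\log J/(\pi\sqrt T)$, while $J$ and $(\sum_ja_j^2)^{1/2}$ are $O(n/\sqrt T)$. Summing over segments,
$$E(V^--V^+)\ge(1-o(1))\frac{2\sqrt2L'}{\pi\sqrt T}\log(m/\sqrt T).$$
Any estimator takes the same value in both models, so the sum of its two risks is at least $E|V^--V^+|$. Letting $L'\uparrow L$ proves (ii).

Finally, the constant variances $v_0$ and $v_0(1+T^{-1/2})$ give laws with bounded Kullback–Leibler divergence. Hence $\mathcal R_m^*\ge c/\sqrt T$ for all $m$. Together with (ii), applied along subsequences, this proves (i). □

**Proof of Theorem 3.** The lower bound follows from Theorem 2. For the upper bound, write $\eta_t=\log x_t^2$ and $\nu=-E\eta_t$, and use the blocks of (3). We start from
$$G=B^{-1}\sum_je^{Y_j},$$
a multipower variation (Barndorff-Nielsen, Shephard and Winkel, 2006) of order $w$.

We have $e^{Y_j+\nu}=u_je^{\bar\eta_j+\nu}$, where $u_j$ is the geometric mean of $v_t$ over block $j$. By (1), $E|u_j-\bar v_j|\le Cw/T$ and $E(u_j-u_i)^2\le C|j-i|/B$. The moment assumption gives $Ee^{b(\eta_t+\nu)}=1+O(b^2)$ for $0\le b\le2$. So the i.i.d. variables $e^{\bar\eta_j+\nu}$ have mean $1+O(1/w)$ and variance $O(1/w)$. Lemma 1 and (9) yield
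$$E|Ge^\nu-V|\le CT^{-1/2}\{1+\log^+(m/\sqrt T)\}.\tag{16}$$

To estimate $\nu$ we adapt the identity of Kotlarski (1967). Let $r=\lceil8/\delta\rceil$ and
$$U_t=\eta_t-r^{-1}\sum_{k=1}^r\eta_{t+k},\qquad U_t'=\eta_t-\eta_{t+r+1}.$$
For $0\le b\le1$, put $\Phi(b)=Ee^{bU_t}$, $\Psi(b)=EU_t'e^{bU_t}$ and $\Lambda(b)=\log Ee^{b\eta_t}$. Jensen's inequality gives $\Phi\ge1$, and independence gives $\Psi/\Phi=\Lambda'+\nu$. As $\Lambda(0)=\Lambda(1)=0$, it follows that $\nu=\int_0^1\Psi/\Phi$.

Let $\hat\Phi$ and $\hat\Psi$ be the corresponding sample means, computed with $\log y_t^2$ in place of $\eta_t$. By (1), this replacement perturbs $U_t$ and $U_t'$ by bounded variables of $L^2$ norm $O(T^{-1/2})$. The unperturbed summands are $(r+1)$-dependent and have uniformly bounded second moments. The Cauchy–Schwarz inequality therefore gives
$$E|\hat\Phi(b)-\Phi(b)|+E|\hat\Psi(b)-\Psi(b)|\le C/\sqrt T$$
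uniformly in $b$. Thus $\hat\nu=\int_0^1\hat\Psi/\max(\hat\Phi,1)$ satisfies $E|\hat\nu-\nu|\le C/\sqrt T$.

Set $\tilde V=\min(Ge^{\hat\nu},v^*)$. Considering $|\hat\nu-\nu|\le1$ and $|\hat\nu-\nu|>1$ separately, we get
$$|\tilde V-V|\le e|Ge^\nu-V|+2v^*|\hat\nu-\nu|.$$
The claim follows from (16). □

**Proof of Theorem 4.** (i) Put $\xi_{uv,t}=x_{ut}x_{vt}-Ex_{ut}x_{vt}$. These sequences belong to $\mathcal M\cap\mathcal E(\gamma/2)$. The $(i,j)$ entry of $\hat{\boldsymbol\Sigma}-\bar{\boldsymbol\Sigma}$ is the sum of a bounded number of terms $T^{-1}\sum_th_{iu,t}h_{jv,t}\xi_{uv,t}$.

With probability tending to one, all the variables $|h_t|$ and $\zeta_{ts}$ in (5) are at most $M=C(\log T)^{1/\alpha}$. Then, on the range $2^k\le t<2^{k+1}$, the sequence $h_{iu,t}h_{jv,t}/(2M^2)$ is admissible in Lemma 2 with $n=2^k$. On the last range, extend it as a constant and pad $\xi$ with zeros.

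Apply Lemma 2 with $A>8a$ to all pairs $(u,v)$ and all ranges with $2^k\ge T^{1/4}$. The earlier dates contribute at most $2T^{1/4}M^2\max_{u,v,t}|\xi_{uv,t}|=o_p(M^2\sqrt T)$ to the sum over $t$. Summing over $k$, all entries of $\hat{\boldsymbol\Sigma}-\bar{\boldsymbol\Sigma}$ are at most $CM^2\log T/\sqrt T\le\lambda/2$ in modulus, with probability tending to one.

On this event, thresholding recovers every zero entry and makes an error of at most $3\lambda/2$ elsewhere. Bounding the spectral norm by the largest absolute row sum proves (i).

(ii) We use tent functions, as in Ciesielski (1960). For $2\le2^k\le m$ and each full interval $I=(b,b+2^k]$ in $\mathcal I_k$, with $n=T$, put
$$\chi_I(t)=(1-2^{1-k}|t-b-2^{k-1}|)_+,\qquad X_{iI}=\sum_t\chi_I(t)x_{1t}x_{it}.$$
Set $h_{1t}=1$ and, for $i\ge2$,
$$h_{it}=1+c_0\sum_k(2^k/T)^{1/2}\sum_I\operatorname{sign}(X_{iI})\chi_I(t).$$
Then $|h_{it}-1|\le4c_0$, and
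$$|h_{it}-h_{is}|\le c_0\sum_k(2^k/T)^{1/2}\min(2,2^{1-k}|t-s|)\le Cc_0(|t-s|/T)^{1/2}.$$
The required bounds hold for small $c_0$. Condition (2) holds because the intervals have length at most $m$.

For $i\ge2$,
$$\hat\Sigma_{1i}=T^{-1}\sum_tx_{1t}x_{it}+c_0T^{-3/2}\sum_k2^{k/2}\sum_I|X_{iI}|.$$
At level $k$ there are $\lfloor T/2^k\rfloor$ independent variables $X_{iI}$, with $EX_{iI}^2\asymp2^k$ and $EX_{iI}^4\le C4^k$. By Hölder's inequality, $E|X_{iI}|\ge c2^{k/2}$. Level $k$ thus contributes a mean of at least $c/\sqrt T$ and a standard deviation of at most $C2^{k/2}/T$.

It follows that $Q=(p-1)^{-1}\sum_{i\ge2}\hat\Sigma_{1i}$ has mean at least $c'\log m/\sqrt T$ and standard deviation at most $C/\sqrt T$. Since $\bar{\boldsymbol\Sigma}$ is diagonal and $T_\lambda(z)\ge z-\lambda$, the first row gives
$$\|T_\lambda(\hat{\boldsymbol\Sigma})-\bar{\boldsymbol\Sigma}\|\ge\sqrt{p-1}\,(Q-\lambda).$$
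Chebyshev's inequality completes the proof. □

**Proof of Theorem 5.** Let $Q_{ij,t}$ be the summand of $\hat\Gamma_{ij}$ computed from $\boldsymbol x$ instead of $\boldsymbol y$. The actual summand equals $Q_{ij,t}(1+O(T^{-1/2}))$, uniformly in $i,j,t$.

The numerator of $Q_{ij,t}$ and the two factors of its denominator involve disjoint dates, so they are independent. Hence
$$EQ_{ij,t}=R_{ij}b_ib_j,\qquad b_i=E\big(1/\max_{k\le r}|x_{ik}|\big)\in[c,C].$$
Also $E|Q_{ij,t}|^q\le C$ for a fixed $q\in(4a+2,r\delta)$.

Split the sum into $2r+1$ sums of independent terms. By the Fuk–Nagaev inequality (Nagaev, 1979), the sample mean of $Q_{ij,t}$ deviates from its expectation by more than $z$ with probability at most $Ce^{-cTz^2}+CT^{1-q}z^{-q}$. The same holds for $|Q_{ij,t}|$. For $z=C\sqrt{\log p/T}$ with $C$ large, this probability is $o(p^{-2})$.

Therefore $\max_{ij}|\hat\Gamma_{ij}-R_{ij}b_ib_j|\le C\sqrt{\log p/T}$ with probability tending to one. The $b_i$ cancel in the ratio defining $\hat R_{ij}$, so $\max_{ij}|\hat R_{ij}-R_{ij}|\le\lambda/2$ for large $\kappa$. Conclude as in Theorem 4(i). □

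## 4 Appendix. Auxiliary results

For $1\le j<n$ and $0\le t\le n$, define
$$\phi_j(t)=\sqrt{2/n}\,\sin(\pi jt/n),\qquad a_j=\{2\sqrt T\sin(\pi j/2n)\}^{-1}.$$
The $\phi_j$ are orthonormal in $\mathbb R^n$ and vanish at $t=0$ and $t=n$. The $a_j$ decrease in $j$, and $n/(\pi j\sqrt T)\le a_j\le n/(2j\sqrt T)$.

**Lemma 3** *(i) For $0\le s,t\le n$, $\sum_{j<n}a_j^2\{\phi_j(t)-\phi_j(s)\}^2\le|t-s|/T$.*

*(ii) Let $g$ have zero mean, be independent across consecutive segments, and vanish at the endpoints $0$ and $n$ of each. If $E(g_t-g_s)^2\le L^2|t-s|/T$ within segments, then this bound holds for all $s,t$.*

**Proof.** (i) We have
$$\sqrt T\,a_j\{\phi_j(t)-\phi_j(t-1)\}=\sqrt{2/n}\,\cos\{\pi j(t-\tfrac12)/n\}.$$
These vectors are orthonormal. Apply Bessel's inequality to the indicator of $(s,t]$.

(ii) For $s<t$ in different segments, $E(g_t-g_s)^2=Eg_t^2+Eg_s^2$. Compare $g_s$ with the right endpoint of its segment, and $g_t$ with the left endpoint of its own. □

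The last lemma reverses the low-frequency component of the log squared shocks without changing their law.

**Lemma 4** *Let $\mathcal L=\operatorname{span}(\phi_1,\dots,\phi_J)$, where $1\le J\le c_0n$ and $c_0$ is a small absolute constant. There exist vectors $\eta^+,\eta^-\in\mathbb R^n$, each with i.i.d. $\log\chi_1^2$ coordinates, and a standard normal vector $Z$ in $\mathcal L$, such that*
$$(\eta^+,\eta^-,Z)\overset d=(\eta^-,\eta^+,-Z),$$
*and $\rho=\frac12(\eta^+-\eta^-)-\sqrt2Z$ lies in $\mathcal L$ and satisfies $E\|\rho\|^2\le CJ^2/n$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Then $\sum_s\Pi_{ts}^2=\Pi_{tt}\le2J/n$. For i.i.d. standard normal $x_t$, put
$$\eta_t=\log x_t^2,\qquad\xi_t=x_t^2-1,\qquad\theta=\Pi(\eta-E\eta),\qquad\zeta=\eta-\theta.$$
Functions and products of vectors are taken coordinatewise.

Given $\zeta$, the vector $\theta$ has a density $q_\zeta$ on $\mathcal L$ proportional to $\exp\{\frac12\sum_t(\zeta_t+\theta_t-e^{\zeta_t+\theta_t})\}$. Let $\gamma_\zeta$ be the normal density on $\mathcal L$ with mean $M=-\Pi(e^\zeta-1)$ and covariance $2I$. Differentiation gives
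$$\nabla\log(q_\zeta/\gamma_\zeta)=-\tfrac12\Pi\{\xi\theta+x^2(1-e^{-\theta}-\theta)\}.$$
The Gaussian transport inequality (Talagrand, 1996) and logarithmic Sobolev inequality (Gross, 1975) together bound the quadratic Wasserstein distance:
$$W_2^2(q_\zeta,\gamma_\zeta)\le4\int\|\nabla\log(q_\zeta/\gamma_\zeta)\|^2q_\zeta.$$
Hence
$$EW_2^2(q_\zeta,\gamma_\zeta)\le2E\|\Pi(\xi\theta)\|^2+2\sum_tEx_t^4\theta_t^4e^{2|\theta_t|}.\tag{17}$$

Each $\theta_t$ has sub-exponential norm at most $C\sqrt{J/n}$. For small $c_0$, Hölder's inequality bounds the last sum by $Cn(J/n)^2$.

For any coefficients $b_{ts}$, expanding the square gives
$$E\Big\{\sum_{t,s}b_{ts}\xi_t(\eta_s-E\eta_s)\Big\}^2\le C\Big\{\sum_{t,s}b_{ts}^2+\Big(\sum_tb_{tt}\Big)^2\Big\}.$$
Take $b_{ts}=\phi_j(t)\Pi_{ts}$ and sum over $j\le J$. By Bessel's inequality, $E\|\Pi(\xi\theta)\|^2\le C\sum_t\Pi_{tt}^2\le CJ^2/n$. So the right side of (17) is at most $CJ^2/n$.

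Choose optimal couplings of $q_\zeta$ and $\gamma_\zeta$ measurably in $\zeta$ (Villani, 2009, Corollary 5.22), and write the normal component as $M+\sqrt2Z$. Then $Z$ is standard normal in $\mathcal L$, is independent of $\zeta$, and
$$E\|\theta-M-\sqrt2Z\|^2\le CJ^2/n.$$
Let $Q(\cdot\mid\zeta,Z)$ be the conditional law of $\theta$. Given $(\zeta,Z)$, draw $\theta^+$ and $\theta^-$ independently from $Q(\cdot\mid\zeta,Z)$ and $Q(\cdot\mid\zeta,-Z)$, and put $\eta^\pm=\zeta+\theta^\pm$.

Since $(\zeta,-Z)\overset d=(\zeta,Z)$, both vectors have the law of $\eta$, and the stated symmetry holds. Finally,
$$2\rho=(\theta^+-M-\sqrt2Z)-(\theta^--M+\sqrt2Z),$$
which gives the bound on $\rho$. □
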